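# Sharp Thresholds for Scaling Up Active Perception in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent tracks a person who walks at random on a planar grid. Every cell has a camera, only $K$ cameras can be used per step, and a camera may miss the person. We determine how large $K$ must be for the agent to keep track in arbitrarily large networks. Let $\Sigma$ be the covariance of a step, and let $W$ be one camera's detection probability summed over the cells it sees. If $KW<\frac{27\pi}{4}\sqrt{\det\Sigma}$, no closed-loop policy brings the average belief entropy more than a constant below that of using no cameras. If the inequality is reversed, greedy selection on a reweighted belief keeps the average entropy bounded and locates the person a positive fraction of the time.

Standard POMDP planners have a different sharp threshold, $KW=8\pi\sqrt{\det\Sigma}$. It is the same for exact and greedy backups, for every fixed planning depth, for every discount factor, and for the entropy, prediction and coverage rewards. All these planners therefore need $32/27$ times the optimal sensing budget. Below each threshold we also find the exact growth exponent of the accumulated reward.

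## 1 Introduction

A large camera network can process only a few of its video streams at once. In *dynamic sensor selection*, an agent picks $K$ of $N$ cameras at each step in order to stay informed about a moving person. Satsangi et al. (2018) model this task as a *partially observable Markov decision process* (POMDP) and speed up planning by maximizing greedily inside each Bellman backup. Under assumptions that include conditional independence of observations across time, they prove that this retains a fraction $(1-1/e)^{2t}$ of the optimal $t$-step value. In their experiments greedy backups lose almost nothing. Planning ahead gives a modest gain that grows with the network, which they read as a sign that it matters for scalability.

This leaves three questions about large networks and long runs. How many cameras per step does tracking require? How many more does greedy maximization require? How many does planning ahead save? A guarantee that decays with the horizon cannot answer them, and neither can numerical solutions of small instances.

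In this article, we answer all three for a person who performs a random walk in the plane. Cameras may overlap and may miss the person, but they raise no false alarms. Performance changes abruptly at a critical value of $KW/\sqrt{\det\Sigma}$:

| Policy | Critical value |
|---|---|
| Best closed-loop policy | $27\pi/4\approx21.2$ |
| Myopic selection | $8\pi\approx25.1$ |
| Any fixed depth, exact or greedy backups | $8\pi$ |
| Optimal policy for any discount factor below 1 | $8\pi$ |
| *Tilted greedy selection* (Algorithm 1) | $27\pi/4$ |

Greedy maximization thus costs no cameras, and a fixed amount of lookahead saves none. Planning for the long run saves a factor of exactly $32/27$, and an explicit reweighting of the belief obtains the whole saving. Between the two thresholds, standard planners collect a vanishing fraction of the optimal reward.

The reason for a threshold is simple. When $t$ steps have passed since the last sighting, the person is spread over order $t$ cells, and the agent has inspected order $Kt$ cells. The probability of having seen nothing therefore decays as a power of $t$. The agent keeps track when the exponent exceeds one.

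The main difficulty is to bound this exponent for every policy. A policy can arrange its cameras in sweeps and fences at any length scale, and the resulting beliefs are irregular. We show that such structure gives no advantage in the scaling limit. No submodularity of value functions is assumed.

## 2 Related Work

Belief-based rewards were formalized by Araya-López et al. (2010), and prediction rewards by Spaan et al. (2015). Submodularity gives constant-factor guarantees for a single selection (Krause and Guestrin, 2005; Ghasemi and Topcu, 2019) and against open-loop schedules (Williams et al., 2007). These guarantees do not say whether a given budget suffices to track.

Atia et al. (2011) study closely related tracking POMDPs and give approximate policies and lower bounds on the cost. Cosandal et al. (2026) observe numerically, in a different tracking model, that the benefit of deeper lookahead saturates. Agaskar and Lu (2015) and Kim and Lamacraft (2024) study phase transitions in detecting or inferring a random walk from noisy data. There all sensors are read, so no selection takes place.

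Between sightings, our problem is a search for a moving target. Hellman (1972), Brown (1980) and Washburn (1983) give optimality conditions and iterative algorithms for such searches. It is known from this work that myopic search can be suboptimal, and that a cell should be weighted by the chance that a target there escapes later detection. Tilted greedy selection applies that principle with an explicit weight.

Several of our tools are classical. Power laws governed by confluent hypergeometric functions appear in Breiman (1967). Potentials that maximize an eigenvalue under an $L^1$ constraint have ground states that are flat on their support (Harrell, 1984; Buttazzo et al., 2014). Our lower bounds use the logarithmic functional of Nash (1958), as presented by Fabes and Stroock (1986), and the inequality of Kato (1972). Tang and Tsai (2018) use a scaling limit to obtain a sharp constant in a different control problem.

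We know of no earlier determination of either threshold or of the corresponding exponents.

## 3 Background

This section defines the tracking task and the planners that we compare.

### 3.1 The Tracking POMDP

The person's position $X_t$ is a random walk on $\mathbb Z^2$ with a known starting cell. The step distribution has finite support, mean $\bar\xi$ and covariance $\Sigma$. We assume that the differences of points in its support generate $\mathbb Z^2$. This holds, for example, if the person can stay put or move to any of four neighbors.

There is a camera at every cell $a$. At each step the agent selects a set $\mathfrak a$ of at most $K$ cameras, using past observations and possibly randomness, and the person moves. Each $a\in\mathfrak a$ then independently reports $X_t$ with probability $q(X_t-a)$, and otherwise reports nothing. The function $q:\mathbb Z^2\to[0,1)$ has finite support, and $W=\sum_xq(x)>0$. A person at $x$ is thus *sighted* with probability
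$$d_{\mathfrak a}(x)=1-\prod_{a\in\mathfrak a}\bigl(1-q(x-a)\bigr).$$
Over $T$ steps only $O(T^2)$ cameras are relevant. Section 7 treats fixed finite networks.

Let $b_t$ be the belief after step $t$, and let $H$ denote entropy. We evaluate a policy by its expected number of correct predictions and its average uncertainty:
$$R_T=\mathbb E\sum_{t=1}^T\max_xb_t(x),\qquad \bar H_T=\frac1T\,\mathbb E\sum_{t=1}^TH(b_t).$$
With all cameras switched off, $\bar H_T=\log T+O(1)$.

### 3.2 POMDP Planners

We consider the three rewards used by Satsangi et al. (2018): the *prediction* reward $\max_xb(x)$, the *entropy* reward $-H(b)$, and the *coverage* reward, which is 1 at a sighting and 0 otherwise. For $\gamma\in(0,1]$, set $V_0=0$ and
$$Q_k(b,\mathfrak a)=\mathbb E\bigl[\text{next reward}+\gamma V_{k-1}(b')\mid b,\mathfrak a\bigr],\qquad V_k(b)=Q_k(b,\mathfrak a_k(b)),$$
where $b'$ is the updated belief. In an *exact* backup, $\mathfrak a_k(b)$ maximizes $Q_k(b,\cdot)$. In a *greedy* backup, it is built by adding, $K$ times, the camera with the largest marginal gain. Ties are broken by a rule that commutes with translations.

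A *lookahead planner* of fixed depth $D\ge1$ executes $\mathfrak a_D(b)$ at every step. This covers myopic selection, and both point-based value iteration and its greedy variant when no error arises from sampling beliefs. We also allow $D=\infty$ with $\gamma<1$ and exact backups, which gives an optimal discounted policy.

## 4 Tracking Thresholds

The thresholds and exponents depend on the model only through the *sweep rate*
$$\kappa=\frac{2KW}{\sqrt{\det\Sigma}}.$$

Let $U_\theta(w)=U(-\theta,1,w)$ be Tricomi's function, the solution on $w>0$ of
$$wU''+(1-w)U'+\theta U=0,\qquad U_\theta(w)=w^\theta\bigl(1+O(1/w)\bigr)\quad(w\to\infty).\tag{1}$$
It is analytic in $(\theta,w)$. Its expansion at infinity is locally uniform in $\theta$ and may be differentiated (DLMF, Chapter 13). In particular, $U_0=1$ and $U_1=w-1$.

**Definition 1.** For $\theta>0$ and $\beta\in\{\frac12,1\}$, let $w_\beta=w_\beta(\theta)$ be the largest solution of $U_\theta'=\beta U_\theta$, and let
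$$\kappa_\beta(\theta)=4\pi\Bigl[(\theta+\beta)w_\beta-\tfrac12\beta(1-\beta)w_\beta^2\Bigr].$$

**Lemma 1.** *Both $\kappa_{1/2}$ and $\kappa_1$ are well-defined increasing bijections of $(0,\infty)$.*

*Proof.* See Appendix.

Write $\theta^*=\kappa_{1/2}^{-1}(\kappa)$ and $\theta^\circ=\kappa_1^{-1}(\kappa)$. At $\theta=1$ we have $w_{1/2}=3$ and $w_1=2$, so
$$\kappa_{1/2}(1)=\frac{27\pi}{2},\qquad\kappa_1(1)=16\pi.\tag{2}$$

**Definition 2.** A policy *keeps track* if $R_T\ge cT$ and $\bar H_T\le C$ for all $T$, for some constants $c,C>0$. It *loses track* if $R_T=o(T)$ and $\bar H_T\ge\log T-C$.

**Theorem 1.** *If $\kappa>27\pi/2$, tilted greedy selection keeps track. If $\kappa<27\pi/2$, every policy loses track, with a constant $C$ that does not depend on the policy. In that case the optimal value of $R_T$ is $T^{\theta^*+o(1)}$, where $\theta^*<1$, and tilted greedy selection attains this exponent.*

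**Theorem 2.** *If $\kappa>16\pi$, every lookahead planner keeps track. If $\kappa<16\pi$, every lookahead planner loses track and has $R_T=T^{\theta^\circ+o(1)}$, where $\theta^\circ<1$.*

The next two sections prove these theorems.

## 5 Reducing Tracking to Search

A sighting resets the belief to a point mass. The *age* is the time since the last sighting, where time 0 counts as a sighting. Given the past and the policy's random seed, the agent follows a fixed sequence $\mathfrak a_1,\mathfrak a_2,\dots$ until the next sighting. We call this sequence a *schedule*, and write $d_t=d_{\mathfrak a_t}$.

Put the last sighting at the origin, and at age $t$ change coordinates by $x\mapsto\sqrt2\,\Sigma^{-1/2}(x-t\bar\xi)$. Steps now have mean zero and covariance $2I$. Each cell has area $c_0=2/\sqrt{\det\Sigma}$, so $\kappa=c_0KW$.

Let $P$ advance a distribution by one step, and let $p_t$ be the $t$-step law. Let $k_s(y)=(4\pi s)^{-1}e^{-|y|^2/4s}$ be the heat kernel. The local limit theorem (Bhattacharya and Rao, 1976, §22) states that, uniformly over cells,
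$$t\,p_t(x)/c_0=k_1(x/\sqrt t)+o(1).\tag{3}$$
In particular, $\|p_t\|_\infty\le C_0/t$ for some $C_0$.

Along a schedule, the unnormalized beliefs are
$$u_0=\delta_0,\qquad v_t=Pu_{t-1},\qquad u_t=(1-d_t)v_t.$$
If $\tau$ is the time to the next sighting, then $m(t):=\sum_xu_t(x)=\Pr(\tau>t)$. Put $M(t)=\|v_t\|_\infty$. Both $m$ and $M$ are nonincreasing. We write $\langle f,g\rangle=\sum_xf(x)g(x)$, and $c,C$ denote positive constants that may change from line to line.

**Lemma 2.** *There is a constant $C$ such that, for all schedules and all $t\ge1$,*
$$m(\lfloor t/2\rfloor)\le Cm(t),\qquad \frac{m(t)}{C}\le tM(t)\le Cm(t),\qquad\sum_x|x|u_t(x)\le C\sqrt t\,m(t).$$
*Moreover, $|H(u_t/m(t))-\log t|\le C$.*

*Proof.* See Appendix.

The quality of the belief is thus determined by its age, up to constants. A policy can only influence how quickly the next sighting arrives.

**Lemma 3.** *(a) Let $0<\theta<1$. Suppose that all schedules of a policy satisfy*
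$$m(T)\ge c\,(t/T)^\theta m(t)\qquad(1\le t\le T)\tag{4}$$
*with the same $c$. Then $R_T\le CT^\theta$ and $\bar H_T\ge\log T-C$, where $C$ depends only on $c$, $\theta$ and the model.*

*(b) Suppose that a policy follows the same schedule after every sighting, and that $m(t)\le t^{-\theta+o(1)}$. If $\theta>1$, the policy keeps track. If $\theta<1$, then $R_T\ge T^{\theta-o(1)}$.*

*Proof.* See Appendix.

## 6 Search Exponents

### 6.1 Tilted greedy selection

A person near the center of the search region is likely to be found later in any case, whereas a person near its rim may escape. Algorithm 1 therefore gives the rim more weight. It uses the constant $w^*=w_{1/2}(\theta^*)$, which equals 3 at the threshold.

**Algorithm 1** $\texttt{tilted-greedy}$, in the original coordinates, for the $t$-th step after a sighting at $x_0$

1. Compute the predicted belief $Pb$.
2. Set $w(x)=\frac1{2t}(x-x_0-t\bar\xi)^\top\Sigma^{-1}(x-x_0-t\bar\xi)$.
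3. Set $f(x)=(Pb)(x)\exp\bigl(\frac12\min\{w(x),w^*\}\bigr)$.
4. Starting from $\mathfrak a=\emptyset$, add $K$ times the camera that most increases $\langle d_{\mathfrak a},f\rangle$.

The cost per step is of the same order as that of myopic greedy selection.

**Theorem 3.** *Tilted greedy selection has $m(t)\le t^{-\theta^*+o(1)}$.*

*Proof.* See Appendix.

### 6.2 Bounds for arbitrary policies

No schedule has a larger exponent, even if it is tailored to the horizon.

**Theorem 4.** *For every $\theta>\theta^*$ there is a $c>0$ such that all schedules satisfy (4).*

*Proof.* See Appendix.

Theorem 1 follows from Theorems 3 and 4, Lemma 3 and (2).

### 6.3 Bounds for lookahead planners

A single step removes at most $KWM(t)$ from the unsighted mass. Define the relative shortfall $\epsilon_t\in[0,1]$ by
$$\langle d_t,v_t\rangle=(1-\epsilon_t)KWM(t).$$

**Definition 3.** A schedule is *short-sighted* if $\frac1n\sum_{t\le n}\epsilon_t\to0$.

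Such a schedule nearly always looks at cells that are nearly the most probable. The benefit of looking elsewhere takes a time comparable to the age to appear, and the age eventually exceeds any fixed planning depth.

**Theorem 5.** *The schedule of every lookahead planner is short-sighted.*

*Proof.* See Appendix.

**Theorem 6.** *Every short-sighted schedule has $m(t)\le t^{-\theta^\circ+o(1)}$ and satisfies (4) for every $\theta>\theta^\circ$.*

*Proof.* See Appendix.

A lookahead planner follows the same schedule after every sighting. Theorem 2 therefore follows from Theorems 5 and 6, Lemma 3 and (2).

## 7 Finite Networks

The optimal threshold also decides whether a fixed budget remains useful as a finite network grows.

**Corollary 1.** *On a square torus with $N$ cells, let $r_N$ be the supremum over policies of $\liminf_TR_T/T$. As $N\to\infty$, $r_N$ stays bounded away from zero if $\kappa>27\pi/2$, and $r_N=N^{\theta^*-1+o(1)}$ if $\kappa<27\pi/2$.*

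*Proof.* See Appendix.

For example, suppose that the person stays put or moves to one of four neighbors, each with probability $1/5$. Suppose that each camera sees its own cell and detects with probability $3/4$. Then $\kappa=3.75K$. With 11 cameras per step, the best possible accuracy tends to zero as the network grows, and with 12 it does not. On the unbounded grid, tilted greedy selection keeps track with 12 cameras, while every lookahead planner needs 14.

## 8 Discussion & Conclusions

We determined the sensing budget needed to track a planar random walk, both for the best policy and for standard planners. The planners' shortfall comes from their fixed time scale. Greedy maximization attains the optimal threshold once it is given the right weights.

The plane is the critical dimension. On a line, one camera placed uniformly within distance $t^{2/3}$ of the mean position gives $\Pr(\tau>t)\le Ce^{-ct^{1/3}}$, so any budget suffices. In three or more dimensions $\sum_t\|p_t\|_\infty$ is finite, and the use of Jensen's inequality in the proof of Lemma 2 gives $\Pr(\tau=\infty)\ge c$ for every $K$. The assumption $q<1$ also matters, since enough perfect cameras never lose the person.

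The results are asymptotic, and we have not estimated the network size at which the gap becomes visible. We leave open the behavior exactly at the thresholds. That case cannot arise when all probabilities are rational, because $\kappa$ is then algebraic.

We also do not find the threshold with false alarms, which occur in the experiments of Satsangi et al. (2018). The impossibility result does extend to them. A single-cell camera with detection probability $q_1<1$ and false-alarm probability $q_0<q_1$ can be simulated by one of ours with $W=(q_1-q_0)/(1-q_0)$.

## 9 Appendix

### 9.1 Results from Section 4

For $y\in\mathbb R^2$ write $w=|y|^2/4$, so that $dy=4\pi\,dw$ for radial integrands. The operator $\mathcal L=\Delta-\frac12y\cdot\nabla$ acts on radial functions as $w\partial_w^2+(1-w)\partial_w$.

**Proof of Lemma 1.** Integrating (1) gives
$$we^{-w}U_\theta'(w)=\theta\int_w^\infty e^{-x}U_\theta(x)\,dx.$$
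If $U_\theta$ were positive on $(0,\infty)$, then $U_\theta'\ge c/w$ near 0, which would force $U_\theta\to-\infty$. So $U_\theta$ has a largest zero $z>0$, and $U_\theta,U_\theta'>0$ on $(z,\infty)$. On this interval $Y_\theta=U_\theta'/U_\theta$ tends to $\infty$ at $z$ and to 0 at infinity. Hence $w_\beta$ exists, and $Y_\theta<\beta$ to its right. Also,
$$-wY_\theta'=\theta+Y_\theta-wY_\theta(1-Y_\theta).\tag{5}$$

Let $h_\beta=e^{\beta w}$ on the disc $\{w\le w_\beta\}$, continued outside by the matching multiple of $U_\theta$. Let
$$\Phi_\beta=\bigl(\theta+\beta-\beta(1-\beta)w\bigr)\mathbf 1_{w\le w_\beta}.$$
The function $h_\beta$ increases in $w$ and has a locally Lipschitz gradient. Moreover,
$$(\mathcal L+\theta)h_\beta=\Phi_\beta h_\beta,\qquad\int\Phi_\beta\,dy=\kappa_\beta(\theta),\qquad e^{-\beta w}h_\beta\le1,\tag{6}$$
with equality in the last relation on the disc. Since $Y_\theta'(w_\beta)\le0$, (5) shows that $\Phi_\beta\ge0$.

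*The case $\beta=1$.* By (5), $Y_\theta$ crosses the level 1 with strictly negative slope. Together with the uniformity in (1), this makes $w_1$ continuous in $\theta$. Since $U_0=1$, we also have $w_1\to0$ as $\theta\to0$. For $\theta<\theta'$, to the right of the zeros of both functions,
$$we^{-w}U_\theta U_{\theta'}(Y_{\theta'}-Y_\theta)=(\theta'-\theta)\int_w^\infty e^{-x}U_\theta U_{\theta'}\,dx>0.$$
So $w_1$ increases with $\theta$, and $\kappa_1=4\pi(1+\theta)w_1$ is an increasing bijection.

*The case $\beta=\frac12$.* Call $\phi\in C^1(\mathbb R^2)$ *admissible* if $\int\phi^2=1$ and $|\phi|+|\nabla\phi|\le Ce^{-c|y|^2}$ for some $c,C$. Define
$$\mathcal E(\phi)=\int|\nabla\phi+y\phi/4|^2,\qquad\mathcal J_\kappa(\phi)=\mathcal E(\phi)+\kappa\|\phi\|_\infty^2.$$
Integration by parts and (6) give
$$\mathcal E(\phi)+\int\Phi_{1/2}\,\phi^2-\theta=\int e^{-w}h_{1/2}^2\,\bigl|\nabla(e^{w/2}\phi/h_{1/2})\bigr|^2\ge0.$$
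Equality holds for $\phi\propto e^{-w/2}h_{1/2}$, which is maximal on the support of $\Phi_{1/2}$. Therefore
$$\min_\phi\mathcal J_{\kappa_{1/2}(\theta)}(\phi)=\theta.\tag{7}$$
The function $\kappa\mapsto\inf_\phi\mathcal J_\kappa(\phi)$ is concave and nondecreasing. It vanishes at 0, and by (7) it takes every positive value. It is therefore an increasing bijection of $(0,\infty)$, and $\kappa_{1/2}$ is its inverse. ∎

### 9.2 Results from Section 5

**Proof of Lemma 2.** Since $\max q<1$, we have $1-d_{\mathfrak a}(x)\ge\exp(-C\sum_{a\in\mathfrak a}q(x-a))$. In particular $m(1)\ge c$.

Suppose that $t\|u_t\|_\infty\le Am(t)$, where $A\ge2$. A walk started from $u_t/m(t)$ occupies any given cell $j$ steps later with probability at most $\min(A/t,C_0/j)$. By Jensen's inequality, for $T\ge t$,
$$\frac{m(T)}{m(t)}\ge\exp\Bigl(-CKW\sum_{j=1}^{T}\min\bigl(A/t,\,C_0/j\bigr)\Bigr)\ge(AT/t)^{-C_1},\tag{8}$$
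where $C_1$ does not depend on $A$.

Fix $A=2^k\ge\max(2,\,2C_04^{C_1})$, and call $t$ *good* if $t\|u_t\|_\infty\le Am(t)$. The age 1 is good. If $t$ is good, (8) gives $m(2^kt)\ge4^{-kC_1}m(t)$. Hence some $t'\in\{t,2t,\dots,2^{k-1}t\}$ has $m(2t')\ge4^{-C_1}m(t')$. Since $\|u_{2t'}\|_\infty\le C_0m(t')/t'$, the age $2t'$ is good.

Every $t\ge1$ thus lies in $[t_0,At_0]$ for a good $t_0$. By (8), $m(2t)\ge m(2At_0)\ge c\,m(t_0)\ge c\,m(t)$. This proves the first claim. The upper bound on $M(t)$ follows from $v_t\le P^{t-j}u_j$ with $j=\lfloor t/2\rfloor$.

For the moment bound, put $t_i=\lfloor2^{-i}t\rfloor$ and $\Delta_i=X_{t_i}-X_{t_{i+1}}$ for all $i$ with $t_i\ge1$. The increment $\Delta_i$ is independent of $\{\tau>t_{i+1}\}$, so
$$\mathbb E\bigl[e^{|\Delta_i|/\sqrt{t_i}}\mid\tau>t\bigr]\le C\,m(t_{i+1})/m(t)\le C^{i+2}.$$
Jensen's inequality gives $\mathbb E[|\Delta_i|\mid\tau>t]\le C(i+1)\sqrt{t_i}$, and these bounds sum to $O(\sqrt t)$.

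Half the mass of $u_t$ therefore lies in $O(t)$ cells, which gives the lower bound on $M(t)$. The entropy is at least $\log t-C$ by the upper bound on $M(t)$. It is at most $\log t+C$ by Gibbs' inequality against the law proportional to $e^{-|x|/\sqrt t}$. ∎

**Proof of Lemma 3.** Call the period from one sighting to the next a *cycle*. Let $n_a$ be the expected number of times in $\{0,\dots,T\}$ at which the age is $a$.

(a) Let $m_i$ be the function $m$ of the schedule used in cycle $i$. Sums over $i$ run over the cycles begun by time $T$. At most one of these lasts more than $T$ steps, so $\mathbb E\sum_im_i(T)\le1$. By (4), and since $m_i(0)\le Cm_i(1)$,
$$n_a\le\mathbb E\sum_im_i(a)\le C\Bigl(\frac T{a+1}\Bigr)^\theta.$$
Lemma 2 now gives
$$R_T\le C\sum_{a\le T}\frac{n_a}{a+1}\le CT^\theta,\qquad\log T-\bar H_T\le C+\frac1T\sum_{a<T}n_a\log\frac T{a+1}\le C.$$

(b) We have $n_a\le n_0m(a)$ and $\sum_an_a=T+1$. Hence
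$$R_T\ge n_0-1\ge\frac{T+1}{\sum_{a\le T}m(a)}-1,\qquad\bar H_T\le C+2\sum_am(a)\log(a+1).$$
Both claims follow. ∎

### 9.3 Results from subsection 6.1

**Lemma 4.** *Let $f\ge0$ have finite support, let $\pi$ be a distribution on cameras, and let $|\mathfrak a|<K$. Adding a suitable camera to $\mathfrak a$ increases $\langle d_{\mathfrak a},f\rangle$ by at least*
$$\sum_a\pi(a)\sum_xq(x-a)f(x)-C\|\pi\|_\infty\|f\|_\infty.$$

*Proof.* Only a bounded number of cameras have a field of view that meets that of a camera in $\mathfrak a$. Any other camera $a$ has marginal gain $\sum_xq(x-a)f(x)$. Average over $\pi$. ∎

For a function $\psi$ on $\mathbb R^2$, write $\psi^t(x)=\psi(x/\sqrt t)$. The next lemma gives the upper bounds in both Theorem 3 and Theorem 6.

**Lemma 5.** *Let $(\beta,\theta,g)$ be either $(\frac12,\theta^*,e^{\min(w,w^*)/2})$ or $(1,\theta^\circ,1)$. Suppose that, for every compactly supported Lipschitz probability density $\psi$, a schedule satisfies*
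$$\langle d_t,g^tv_t\rangle\ge\frac\kappa t\langle\psi^t,g^tv_t\rangle-\epsilon_t'M(t),\tag{9}$$
*for some $\epsilon'_t\ge0$ with $\frac1n\sum_{t\le n}\epsilon_t'\to0$. Then $m(t)\le t^{-\theta+o(1)}$.*

*Proof.* Let $h_0=g$ on the disc $\{w\le w_\beta\}$, continued outside by the matching multiple of $U_\theta$. Then $h_0\ge g$, and $g^{-1}(\mathcal L+\theta)h_0$ is a positive measure of mass $\kappa$. For $\beta=\frac12$ this is (6). For $\beta=1$, the disc contributes $4\pi\theta w_1$, and the unit jump of $\partial_wh_0$ on its boundary contributes $4\pi w_1$.

Fix $\delta>0$. Mollify $h_0$ in the variable $w$ near $w_\beta$, and multiply by a constant slightly above 1. This gives a smooth $h\ge g$ for which $\chi=(\mathcal L+\theta)h$ has compact support and
$$0<\kappa':=\int\chi_+/g\le\kappa+\delta.$$

Put $\Psi_t=t^\theta h^t$ and $Z_t=\langle u_t,\Psi_t\rangle$, so that $Z_t\ge t^\theta m(t)$. By (1), $|\partial_t^j\nabla^k\Psi_t|\le C_ht^{-j-k/2}\Psi_t$ for $j\le2$ and $k\le3$. For a step $\xi$, Taylor's theorem gives, uniformly in $x$,
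$$\mathbb E\Psi_t(x+\xi)=\bigl(1+O(t^{-3/2})\bigr)\Psi_{t-1}(x)+t^{\theta-1}\chi^t(x).$$
Sum this against $u_{t-1}$. Replacing $u_{t-1}$ by $v_t$ in the last term costs $O(t^{\theta-3/2})m(t-1)$. Subtracting the sighted mass and using $h\ge g$, we obtain
$$Z_t\le(1+C_ht^{-3/2})Z_{t-1}+t^\theta\Bigl(\frac1t\langle\chi_+^t,v_t\rangle-\langle d_t,g^tv_t\rangle\Bigr).$$

Apply (9) with $\psi=\chi_+/(\kappa'g)$, and note that $\sum_x\psi^t(x)=t/c_0+O(\sqrt t)$. For large $t$, the last bracket is at most $(\epsilon_t'+C\delta)M(t)$, with $C$ independent of $\delta$. By Lemma 2, $t^\theta M(t)\le CZ_{t-1}/t$. Since $\sum_{t\le T}\epsilon_t'/t=o(\log T)$, it follows that $Z_T\le T^{C\delta+o(1)}$. As $\delta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3.** Apply Lemma 4 to each of the $K$ additions in Algorithm 1, with $f=g^tv_t$ and $\pi\propto\psi^t$. Here $\|\pi\|_\infty=O(1/t)$, and
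$$\sum_a\pi(a)q(x-a)=\frac{c_0W}{t}\psi^t(x)+O(t^{-3/2}),$$
where the error is supported on $O(t)$ cells. Thus (9) holds with $\epsilon_t'=O(t^{-1/2})$, and Lemma 5 applies. ∎

### 9.4 Results from subsection 6.2

The proof has three steps. We construct scaling limits of arbitrary schedules, prove a continuity property of these limits, and then bound their rate of decay.

Let $G_s$ denote convolution with $k_s$. Take integers $n\to\infty$, each with its own schedule. Define measures on $\mathbb R^2$ and on $(0,\infty)\times\mathbb R^2$ by
$$u_s^n=\sum_x\frac{u_{\lfloor ns\rfloor}(x)}{m(n)}\delta_{x/\sqrt n},\qquad\sigma^n=\frac{c_0}n\sum_{t,x}d_t(x)\,\delta_{(t/n,\,x/\sqrt n)},\qquad\mu^n=v^n\sigma^n,$$
where $v^n(t/n,x/\sqrt n)=nv_t(x)/(c_0m(n))$. So $\sigma^n$ records where the cameras look, and $\mu^n$ records the sighted mass.

**Lemma 6.** *Along a subsequence, $u_s^n\to\bar u_s$ weakly for every $s>0$, while $\sigma^n\to\sigma=\sigma_s\,ds$ and $\mu^n\to\mu=\mu_s\,ds$ vaguely. The limit has the following properties.*

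*(a) The measure $\bar u_s$ has the density $\bar u(s,y)=\lim_{r\uparrow s}G_{s-r}\bar u_r(y)$. For all $y$ and $0<r<s$,*
$$\bar u(s,y)=G_{s-r}\bar u_r(y)-\int_r^sG_{s-s'}\mu_{s'}(y)\,ds'.\tag{10}$$

*(b) Its mass $\bar m(s)$ is nonincreasing, with $\bar m(1)=1$ and*
$$\bar m(s/2)\le C\bar m(s),\qquad\bar u(s,\cdot)\le C\bar m(s)/s,\qquad\int|y|\,d\bar u_s\le C\sqrt s\,\bar m(s).$$

*(c) The mass of $\sigma_s$ is at most $\kappa$, and $\mu\le\bar u\,\sigma$.*

*Proof.* Each step contributes at most $\kappa/n$ to $\sigma^n$. By Lemma 2, $v^n$ is bounded on compact time intervals, and for each $s$ the measures $u_s^n$ are tight with bounded mass. Pass to a subsequence along which $\sigma^n$, $\mu^n$ and all $u_r^n$ with rational $r$ converge. The time marginals of $\sigma$ and $\mu$ have locally bounded densities, the first at most $\kappa$.

Test the identity
$$u_t=P^{t-j}u_j-\sum_{j<i\le t}P^{t-i}(d_iv_i)$$
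against rescaled continuous functions of compact support. The central limit theorem shows that $u_s^n$ converges for every $s$, and that (10) holds between measures for rational $r$. The semigroup property extends this to all $r$. For $r<r'<s$ it follows that, at every $y$,
$$G_{s-r'}\bar u_{r'}(y)=G_{s-r}\bar u_r(y)-\int_r^{r'}G_{s-s'}\mu_{s'}(y)\,ds'.$$
The left side therefore decreases as $r'\uparrow s$, which proves (a). Part (b) follows from Lemma 2 and $\bar u(s,\cdot)\le G_{s/2}\bar u_{s/2}$.

Finally, $v_t\le P^{t-j}u_j$ and (3) give $v^n(s,y)\le G_{s-r}\bar u_r(y)+o(1)$, locally uniformly on $\{s>r\}$. Hence $\mu\le(G_{s-r}\bar u_r)\,\sigma$ on that set. Taking the infimum over rational $r<s$ proves (c). ∎

**Lemma 7.** *Suppose that all limits obtained from a family of schedules satisfy $\bar m(\lambda)\ge c\lambda^{-\theta_0}$ for $\lambda\ge1$, with the same $c$. Then, for every $\theta>\theta_0$, (4) holds uniformly over the family.*

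*Proof.* Choose an integer $\lambda\ge2$ with $c\lambda^{-\theta_0}>\lambda^{-\theta}$. For all large $n$, every schedule in the family has $m(\lambda n)\ge\lambda^{-\theta}m(n)$. Otherwise Lemma 6 would give a limit that violates the hypothesis. Iterate this inequality, and use Lemma 2 for the remaining bounded ratios of ages. ∎

The next lemma says that the belief at a point cannot exceed its local averages at small scales. It is what rules out any gain from fine patterns of cameras, and it relies on the dimension being two.

**Lemma 8.** *For all $s>0$ and $y,z\in\mathbb R^2$,*
$$\liminf_{\eta\downarrow0}\,G_\eta\bar u_s(y+\sqrt\eta\,z)\ge\bar u(s,y).$$

*Proof.* For $A\ge1$, let $e_A(\ell)=\sup_x\bigl(k_{\ell+1}(x+z)-Ak_\ell(x)\bigr)_+$. Then $e_A(\ell)\le C_z\min(1,\ell^{-3/2})$, and $e_A(\ell)\to0$ as $A\to\infty$ for each $\ell>0$. Hence $\int_0^\infty e_A\to0$. By scaling,
$$k_{\ell+\eta}(x+\sqrt\eta\,z)\le Ak_\ell(x)+\eta^{-1}e_A(\ell/\eta).$$
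The masses of $\mu_{s'}$ are bounded on $[s/2,s]$, say by $C_s$. For $r\in[s/2,s)$, using (10) twice gives
$$G_\eta\bar u_s(y+\sqrt\eta\,z)\ge G_{\eta+s-r}\bar u_r(y+\sqrt\eta\,z)-A\bigl(G_{s-r}\bar u_r(y)-\bar u(s,y)\bigr)-C_s\int_0^\infty e_A.$$
Let $\eta\downarrow0$, then $r\uparrow s$, and then $A\to\infty$. ∎

**Proof of Theorem 4.** Fix a limit and an admissible $\phi$. Put $\phi_s(x)=s^{-1/2}\phi(x/\sqrt s)$ and $\nu_s=\phi_s^2$. For $\eta,\varepsilon\in(0,1)$, define
$$\ell_s=\log(G_\eta\bar u_s+\varepsilon),\qquad\Gamma(s)=\int\nu_s\ell_s.$$
By (10), $\partial_sG_\eta\bar u_s=\Delta G_\eta\bar u_s-G_\eta\mu_s$ for almost every $s$, and $\Gamma$ is locally Lipschitz. Also $\partial_s\nu_s=-\nabla\cdot(x\nu_s/2s)$. Integration by parts yields
$$\Gamma'=\int\nu_s|\nabla\ell_s|^2+2\int\phi_s\nabla\ell_s\cdot\Bigl(\frac{x\phi_s}{4s}-\nabla\phi_s\Bigr)-\Lambda_\eta(s),\tag{11}$$
where $\Lambda_\eta(s)=\int G_\eta(\nu_se^{-\ell_s})\,d\mu_s$.

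Since $e^{-\ell_s}\le1/\varepsilon$, Lemma 8 and the reverse Fatou lemma give $\limsup_\eta G_\eta(e^{-\ell_s})(y)\le1/(\bar u(s,y)+\varepsilon)$ at every $y$. By Lemma 6(c) and the reverse Fatou lemma again,
$$\limsup_{\eta\downarrow0}\int_{s_0}^{s_1}\Lambda_\eta\,ds\le\kappa\|\phi\|_\infty^2\log\frac{s_1}{s_0}.\tag{12}$$
We have $\int|\nabla\phi-y\phi/4|^2=\mathcal E(\phi)+1$. Completing the square in (11) in two ways gives
$$\Gamma'\ge-\frac{1+\mathcal E(\phi)}s-\Lambda_\eta,\qquad\Gamma'\ge\frac12\int\nu_s|\nabla\ell_s|^2-\frac{2+2\mathcal E(\phi)}s-\Lambda_\eta.\tag{13}$$

We claim that $\Gamma(1)\ge-C_\phi$ for all small $\eta$, where $C_\phi$ depends neither on $\varepsilon$ nor on the limit.

First let $\phi^2$ be a Gaussian density. For $s\in[\frac12,1]$, Lemma 6(b) shows that $G_\eta\bar u_s$ has mass at least 1, bounded supremum and bounded first moment. So $\ell_s\le C$ everywhere, and $\ell_s\ge-C$ on a set of $\nu_s$-measure at least $c$. Whenever $\Gamma(s)\le-C_2$, for a suitable constant $C_2$, the Gaussian Poincaré inequality therefore gives
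$$\int\nu_s|\nabla\ell_s|^2\ge c\operatorname{Var}_{\nu_s}(\ell_s)\ge c\,\Gamma(s)^2.$$
Define
$$\tilde\Gamma(s)=\Gamma(s)+\int_{1/2}^s\bigl(4+4\mathcal E(\phi)+\Lambda_\eta\bigr).$$
By (13), $\tilde\Gamma$ is nondecreasing. By (12), $0\le\tilde\Gamma-\Gamma\le C$ for small $\eta$. If $\tilde\Gamma(1)\le-C_2$, then $\tilde\Gamma'\ge c\Gamma^2\ge c\tilde\Gamma^2$ throughout $[\frac12,1]$, and integration gives $\tilde\Gamma(1)\ge-2/c$. This proves the claim for Gaussians.

A general $\phi^2$ is at most a constant times some Gaussian density. Integrating the nonnegative function $C-\ell_1$ against both proves the claim in general.

Now let $\phi$ be the minimizer in (7) for $\theta=\theta^*$. Integrate the first inequality of (13) over $[1,\lambda]$. Using (12) and Lemma 6(b), and letting $\eta\downarrow0$, we get
$$\log\bigl(C\bar m(\lambda)/\lambda+\varepsilon\bigr)\ge-C_\phi-(1+\theta^*)\log\lambda.$$
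Letting $\varepsilon\downarrow0$ gives $\bar m(\lambda)\ge c\lambda^{-\theta^*}$. Lemma 7 completes the proof. ∎

### 9.5 Results from subsection 6.3

**Proof of Theorem 5.** Suppose that the schedule is not short-sighted. Then, for some $\epsilon>0$, the ages with $\epsilon_t>\epsilon$ have positive upper density. The function $M$ is nonincreasing and, by Lemma 2, decays at most polynomially. So for each fixed $J\ge2$, only $O(\log n)$ ages $t\le n$ have $M(t+J)<(1-1/J)M(t)$. We can therefore choose ages $t=t_J\to\infty$ with
$$\epsilon_t>\epsilon,\qquad\|P^Jv_t\|_\infty\ge M(t+J)\ge(1-1/J)M(t).$$
All asymptotic notation below refers to $J\to\infty$. First let $D$ be finite.

*Available gains.* Let $f_1=v_t/m(t-1)$ be the predicted belief, and let $\alpha=\|f_1\|_\infty$. By Lemma 2, $\alpha\to0$. For arbitrary sets $B_1,\dots,B_D$ of at most $K$ cameras, put
$$f_{j+1}=P\bigl((1-d_{B_j})f_j\bigr),\qquad e_j=\langle d_{B_j},f_j\rangle.$$
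If these sets are used until a sighting occurs, $e_j$ is the probability that it occurs at step $j$. Since $f_j\le\alpha$, we have $e_j\le KW\alpha$.

The total mass removed is $O(\alpha)$, and $\|p_{J-j+1}\|_\infty\to0$. Hence, uniformly in the sets,
$$\|P^{J-j+1}f_j\|_\infty=(1-o(1))\alpha,\qquad\|(1-d_{B_j})f_j\|_\infty=(1-o(1))\alpha.\tag{14}$$
Apply Lemma 4 to $f_j$ with $\pi(a)=p_{J-j+1}(x-a)$, where $x$ maximizes $P^{J-j+1}f_j$. Its main term is $\sum_zq(z)P^{J-j+1}f_j(x+z)$. This equals $(W-o(1))\alpha$, because (3) implies $\|p_J(\cdot+z)-p_J\|_1\to0$. So whenever $|B_j|<K$, some additional camera raises $e_j$ by $(W-o(1))\alpha$.

*Values.* Consider the plan that uses $B_1,\dots,B_D$ until a sighting and follows the planner's backups afterwards. We claim that its $D$-step value is
$$\text{const}+L\Bigl(\sum_{j\le D}\omega_je_j+o(\alpha)\Bigr).\tag{15}$$
Here the constant and $L>0$ do not depend on the sets, and the $\omega_j\ge\gamma^{j-1}$ are fixed numbers.

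For the coverage and prediction rewards, take $L=1$ and $\omega_j=\gamma^{j-1}(1+\gamma V_{D-j}(\delta_0))$. Predictions made before a sighting contribute a constant plus $o(\alpha)$, by (14).

For the entropy reward, index time from the present. The expected reward at step $i$ is a constant plus the mutual information between $X_i$ and the observation history $z$. This information is $\sum_z\Pr(z)\,\mathrm{KL}(b^z\,\|\,P^{i-1}f_1)$, where $b^z$ is the posterior. Each divergence is at most $\log(1/\Pr(z))$, so the history with no sighting contributes $O(\alpha)$.

There are $O(1)$ other histories. Each has a posterior supported on $O(1)$ cells, and hence a divergence of at least $\log(1/\alpha)-O(1)$. Also, $p\log(1/p)\le p\log(1/\alpha)+\alpha$ for all $p>0$. The information therefore equals $\log(1/\alpha)\sum_{j\le i}e_j+O(\alpha)$. This gives (15) with $L=\log(1/\alpha)$ and $\omega_j=\sum_{i=j}^D\gamma^{i-1}$.

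*Induction.* We show by backward induction on $j$ that, whatever $B_1,\dots,B_{j-1}$ are, the backup at step $j$ selects a set with $e_j=(KW-o(1))\alpha$. By the induction hypothesis, the later terms in (15) do not depend on $B_j$, up to $o(\alpha)$. The backup's objective is thus an increasing affine function of $e_j+o(\alpha)$. So each greedy addition raises $e_j$ by $(W-o(1))\alpha$, and an exact maximizer also reaches $(KW-o(1))\alpha$. For $j=1$ this says that $\epsilon_t\to0$, a contradiction.

*Infinite depth.* Under any policy, a sighting occurs by step $i$ with probability at most $KWi\alpha$, and there are at most $C^i$ histories. The expected rewards of two policies at step $i$ therefore differ by at most $Ci^2L\alpha$. For the entropy reward, this follows by bounding the information by the entropy of the history.

Hence the first $D$ steps of an optimal discounted policy are within $\delta_DL\alpha$ of the $D$-step optimum, where $\delta_D=C\sum_{i>D}\gamma^{i-1}i^2$. By (15) for exact backups, $e_1\ge(KW-\delta_D-o(1))\alpha$. For large $D$ this again contradicts $\epsilon_t>\epsilon$. ∎

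Now take a scaling limit of a fixed short-sighted schedule. The functions $M^n(s)=nM(\lfloor ns\rfloor)/(c_0m(n))$ are nonincreasing. By Helly's theorem we may assume that they converge pointwise to some $\bar M$. By Lemma 2, $\bar M(s)$ is within constant factors of $\bar m(s)/s$.

Short-sightedness gives $\int(M^n-v^n)\,d\sigma^n\to0$ over compact time intervals. Since $\sigma$ does not charge the countably many times at which $\bar M$ jumps, it follows that $\mu=\bar M\sigma$. With Lemma 6(c) and $u_t\le M(t)$, we obtain
$$G_\eta\bar u_s\le\bar M(s),\qquad\mu_s(\mathbb R^2)\le\kappa\bar M(s),\qquad\bar u\ge\bar M\quad\mu\text{-a.e.}\tag{16}$$

**Lemma 9.** *Let $f_s\ge0$ be continuous in $L^1$ on $[s_0,s_1]$. On $(s_0,s_1]$, let it be locally absolutely continuous in $L^1$, with values in $W^{2,1}$ and $\partial_sf=\Delta f-\zeta$, where $\zeta\ge0$. Put $F(s)=\sup f_s$. Suppose that for almost every $s$ one of the following holds:*

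*(i) $F(s)<\bar M(s)$;*

*(ii) $F(s)>\bar M(s)$, and $\zeta_s$ has mass $\kappa F(s)$ on $\{f_s=F(s)\}$.*

*Then $f_{s_0}\le\bar u_{s_0}$ implies $f_{s_1}\le\bar u_{s_1}$, almost everywhere.*

*Proof.* Let $I_\eta(s)=\int(f_s-G_\eta\bar u_s)_+$ and $E=\{f_s>G_\eta\bar u_s\}$. Kato's inequality gives $\int_{\{\varphi>0\}}\Delta\varphi\le0$ for $\varphi\in W^{2,1}$, so
$$I_\eta'(s)\le\int G_\eta\mathbf 1_E\,d\mu_s-\int_E\zeta_s.$$
In case (ii), $E$ contains $\{f_s=F(s)\}$, and the right side is negative by (16). In case (i), $\bar u(s,y)>F(s)$ for $\mu_s$-almost every $y$. Lemma 8 then gives $G_\eta\mathbf 1_E(y)\to0$.

By dominated convergence, $\limsup_\eta\bigl(I_\eta(s_1)-I_\eta(s_0)\bigr)\le0$. Since $G_\eta\bar u_s\to\bar u_s$ in $L^1$, the lemma follows. ∎

**Proof of Theorem 6.** With $g=1$, the first term on the right of (9) is at most $(KW+o(1))M(t)$. So a short-sighted schedule satisfies (9), and Lemma 5 gives the upper bound.

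For the lower bound we apply Lemma 9 twice. First take $f_s=c\,G_{s-1/2}\bar u_{1/2}$ on $[\frac12,1]$. Here $c\in(0,1)$ satisfies $c\bar M(\frac12)<\bar M(1)$, and by Lemma 2 it can be chosen independently of the limit. Case (i) holds throughout. Since $k_{1/2}(x-y)\ge\frac1{2\pi}e^{-|x|^2-|y|^2}$, Lemma 6(b) gives
$$\bar u(1,x)\ge c\,e^{-|x|^2}\quad\text{for almost every }x.$$

Next let $\theta=\theta^\circ$ and $r=s-\frac78$. For $s\ge1$, put
$$f_s(x)=a\,r^{-1-\theta}\,(e^{-w}h_1)(x/\sqrt r).$$
For radial $h$ we have $(\Delta+\frac12y\cdot\nabla+1)(e^{-w}h)=e^{-w}\mathcal Lh$. By (6), $f$ therefore solves $\partial_sf=\Delta f-\zeta$ with $\zeta_s=r^{-1}\Phi_1(x/\sqrt r)f_s$. Its maximum is $F(s)=ar^{-1-\theta}$. The function $\zeta_s$ is supported where this maximum is attained, and it has mass $\kappa F(s)$.

At $s=1$ we have $f_1\le Ca(1+|x|^2)^\theta e^{-2|x|^2}$. Hence $f_1\le\bar u_1$ for all $a\le a_0$, where $a_0$ does not depend on the limit. The sets $\{s:ar^{-1-\theta}=\bar M(s)\}$ are disjoint for different $a$, so we can choose $a\in[a_0/2,a_0]$ for which this set is null. Lemma 9 now gives $\bar m(\lambda)\ge\int f_\lambda\ge c\lambda^{-\theta^\circ}$. Lemma 7 completes the proof. ∎

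### 9.6 Results from Section 7

**Proof of Corollary 1.** Let $T=\lfloor N/\log^2N\rfloor$. Except with probability $O(e^{-c\log^2N})$, the walk stays within distance $\sqrt N/4$ of its mean path for $T$ steps. Identify the torus at each step with the square centered on that path. Policies on the torus and in the plane can then simulate each other until the walk strays that far.

For the upper bound, reveal the person's position every $T$ steps, which can only help. When $\kappa<27\pi/2$, Theorem 1 bounds the reward in each block by $T^{\theta^*+o(1)}$. Hence $r_N\le N^{\theta^*-1+o(1)}$.

For the lower bound, simulate tilted greedy selection for $T$ steps after each sighting. After that, use one uniformly random camera per step, which sights the person with probability $W/N$. The mean time between sightings is at most
$$\sum_{t<T}m(t)+m(T)N/W+o(1).$$
By Theorem 3, this is $O(1)$ if $\theta^*>1$, and at most $N^{1-\theta^*+o(1)}$ if $\theta^*<1$. Every sighting yields a correct prediction, so the elementary renewal theorem gives both claims. ∎

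## References

Agaskar A, Lu YM (2015) Optimal detection of random walks on graphs: performance analysis via statistical physics. arXiv:1504.06924

Araya-López M, Buffet O, Thomas V, Charpillet F (2010) A POMDP extension with belief-dependent rewards. In: NIPS

Atia GK, Veeravalli VV, Fuemmeler JA (2011) Sensor scheduling for energy-efficient target tracking in sensor networks. IEEE Transactions on Signal Processing 59. arXiv:1009.2997

Bhattacharya RN, Rao RR (1976) Normal Approximation and Asymptotic Expansions. Wiley

Breiman L (1967) First exit times from a square root boundary. In: Fifth Berkeley Symposium on Mathematical Statistics and Probability

Brown SS (1980) Optimal search for a moving target in discrete time and space. Operations Research 28

Buttazzo G, Gerolin A, Ruffini B, Velichkov B (2014) Optimal potentials for Schrödinger operators. Journal de l'École polytechnique, Mathématiques 1. arXiv:1305.0406

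Cosandal I, Ulukus S, Akar N (2026) When and which sensor to observe? Timely tracking of a joint Markov source. arXiv:2606.30623

DLMF. NIST Digital Library of Mathematical Functions

Fabes EB, Stroock DW (1986) A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash. Archive for Rational Mechanics and Analysis 96

Ghasemi M, Topcu U (2019) Online active perception for partially observable Markov decision processes with limited budget. In: CDC. arXiv:1910.02130

Harrell EM (1984) Hamiltonian operators with maximal eigenvalues. Journal of Mathematical Physics 25

Hellman O (1972) On the optimal search for a randomly moving target. SIAM Journal on Applied Mathematics 22

Kato T (1972) Schrödinger operators with singular potentials. Israel Journal of Mathematics 13

Kim SWP, Lamacraft A (2024) The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263

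Krause A, Guestrin C (2005) Near-optimal nonmyopic value of information in graphical models. In: UAI

Nash J (1958) Continuity of solutions of parabolic and elliptic equations. American Journal of Mathematics 80

Satsangi Y, Whiteson S, Oliehoek FA, Spaan MTJ (2018) Exploiting submodular value functions for scaling up active perception. Autonomous Robots 42. Corrected version: arXiv:2009.09696

Spaan MTJ, Veiga TS, Lima PU (2015) Decision-theoretic planning under uncertainty with information rewards for active cooperative perception. Autonomous Agents and Multi-Agent Systems 29

Tang W, Tsai LC (2018) Optimal surviving strategy for drifted Brownian motions with absorption. Annals of Probability 46

Washburn AR (1983) Search for a moving target: the FAB algorithm. Operations Research 31

Williams JL, Fisher JW, Willsky AS (2007) Performance guarantees for information theoretic active inference. In: AISTATS
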